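\documentclass[11pt,reqno]{amsart}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\I}{\mathbf 1}
\newcommand{\A}{\mathsf A}
\newcommand{\B}{\mathsf B}
\newcommand{\X}{\mathsf X}
\newcommand{\U}{\mathsf U}
\newcommand{\R}{\mathsf R}
\newcommand{\E}{\mathsf E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\id}{\mathrm{id}}
\newcommand{\sH}{\widetilde H_\alpha^\uparrow}
\newcommand{\sQ}{\widetilde Q_\alpha}

\begin{document}

\title[Sharp continuity under local noise]{Sharp Continuity under Local Noise of Sandwiched R\'enyi Conditional Entropies of Orders $1/2$ to $1$}
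\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how much a R\'enyi conditional entropy can change when noise acts on a small part of an arbitrarily large finite-dimensional system. For the optimized sandwiched entropy of order $\alpha\in[\frac12,1]$, replacing a channel by one at diamond distance $\delta$ changes the entropy by at most $\Gamma_{\alpha,D}(\delta)$. Here $\Gamma_{\alpha,D}$ is the modulus found for states by Cheng and Liu, but $D$ depends only on the dimensions of the channel. The bound is attained for every $\delta$ under an integrality condition, which holds whenever the output lies on one side of the conditioning or the channel acts on registers of qubits. No such bound holds for the Petz entropy. More generally, let an additive optimized conditional entropy be induced by a R\'enyi divergence of order $\alpha\in(0,1)$ that obeys data processing. If it satisfies any bound of this kind, then $\alpha\geq\frac12$ and it is the sandwiched entropy.

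The proof moves the Alicki--Fannes--Winter mixture to a point at which the extremal pair loses nothing. At order one it shows that the classical, quantum and private capacities change by at most $h_2(\delta)+\delta\log(d^2-1)$ for $\delta\leq1-d^{-2}$, where $d$ is the smaller of the input and output dimensions. For the quantum and private capacities this is optimal up to $o(\delta)$ at fixed $d$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A continuity bound says how far an entropy can move when its argument is perturbed. For the von Neumann entropy, the optimal bound in trace distance is Audenaert's refinement of the inequality of Fannes \cite{Fan73,Aud07}. For the conditional entropy, the mixing argument of Alicki, Fannes and Winter gives a bound that ignores the size of the conditioning system \cite{AF04,Win16}. The optimal bound was found for distributions in \cite{AS20}, for quantum states with a common marginal in \cite{BLT25,ABD+25}, and in general in \cite{BCK+26}.

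R\'enyi conditional entropies were treated in \cite{JD22} for classical side information, in \cite{MD22,BG23,BCGM23} for quantum side information, and recently in terms of fidelity in \cite{TT26}. Cheng and Liu \cite{CL26} proved that for $\alpha\in[\frac12,1)$ the optimized Petz and sandwiched entropies of $\A$ given $\B$ have one and the same sharp modulus in trace distance,
\begin{equation}\label{eq:Gamma}
 \Gamma_{\alpha,D}(\delta):=\frac1{1-\alpha}\log\bigl[(1-\varepsilon)^\alpha+(D-1)^{1-\alpha}\varepsilon^\alpha\bigr],
 \qquad \varepsilon:=\min\{\delta,1-D^{-1}\},
\end{equation}
with $D=d_\A\min\{d_\A,d_\B\}$.

These bounds involve the dimension of the whole conditioned system. In coding problems, however, the state is the output of $n$ channel uses on an entangled input, and a small change of the channel can move it to trace distance nearly one. Leung and Smith \cite{LS09} overcame this by replacing one channel use at a time. Their method needs a bound that is independent of all the systems that the channel does not touch, which we call spectators. At order one such bounds follow from the chain rule \cite{LS09,Shi17}, and for an output lying entirely in the conditioned system a bound of the sharp form is given in \cite[Eq.~(48) and Lemma~7]{BLT25}. R\'enyi entropies have no such exact chain rule. This raises a question that, to our knowledge, has not been considered:
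\begin{quote}
\emph{Does the modulus \eqref{eq:Gamma} survive when $D$ may depend only on the noisy subsystem, and do the Petz and sandwiched entropies still behave alike?}
\end{quote}

For the sandwiched entropy it survives exactly. Let $\cN$ and $\cM$ be channels from $\X$ to $\A'\B'$ with $\frac12\|\cN-\cM\|_\diamond\leq\delta$. For $\alpha\in[\frac12,1]$ and every state $\rho_{\A\B\X}$ we prove
\begin{equation}\label{eq:intro}
 \bigl|\sH(\A\A'|\B\B')_{\cN(\rho)}-\sH(\A\A'|\B\B')_{\cM(\rho)}\bigr|\leq\Gamma_{\alpha,D}(\delta),
\end{equation}
where
\begin{equation}\label{eq:D}
 D:=\min\bigl\{d_\X d_{\A'}d_{\B'},\ d_{\A'}^2d_\X^2,\ d_{\A'}^2d_{\B'}^2\bigr\}.
\end{equation}
The bound is attained for every $\delta$ if one of $\X,\A',\B'$ is trivial or if all three are registers of qubits. For example, when $\A'$ is trivial and $d_\X=d_{\B'}$, the identity and a depolarizing channel attain it. When $\X$, $\A$ and $\B$ are trivial, channels are states, and \eqref{eq:intro} becomes the sandwiched theorem of \cite{CL26} or, at $\alpha=1$, the theorem of \cite{BCK+26}.

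For the Petz entropy no bound survives: arbitrarily weak dephasing of one qubit can change it by an arbitrarily large amount. Following \cite{HHHO05}, we call this locking. In fact, among the optimized conditional entropies induced by R\'enyi divergences of order $\alpha\in(0,1)$ that obey data processing, all can be locked when $\alpha<\frac12$. When $\alpha\geq\frac12$, the sandwiched entropy is the only additive one that cannot. This parallels Matsumoto's characterization of the relative entropy by asymptotic continuity \cite{Mat10}.

At order one we obtain the bound $\Gamma_{1,d^2}(\delta)$ for the classical, quantum and private capacities, with $d$ the smaller of the input and output dimensions. It improves the bounds of \cite{LS09,Shi17}, by at least a factor of two for the private capacity. For the quantum and private capacities it is optimal up to $o(\delta)$ at fixed $d$.

From \cite{BCK+26,CL26} we take two ideas: to build a complement by Schmidt-rank domination, and to let the isotropic equality case dictate a comparison point. Those papers then bound the spectrum of a gradient, but that spectrum depends on the spectators. We use mixtures instead. The distance constraint gives channels $\Lambda,\Theta$ with $\cN+\delta\Lambda=\cM+\delta\Theta$. If $\widehat\Lambda$ is the complement of $\Lambda$, then
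\begin{equation}\label{eq:intro-mixture}
 (1-\delta)\cN+\delta\bigl[(1-\delta)\Lambda+\delta\widehat\Lambda\bigr]
 =(1-\delta)\cM+\delta\bigl[(1-\delta)\Theta+\delta\widehat\Lambda\bigr].
\end{equation}
Concavity bounds the entropy of the left side from below. A comparison with binary distributions bounds that of the right side from above. Both steps are exact for the extremal pair.

Section~\ref{sec:main} contains the theorems and the basic tools. Section~\ref{sec:saturation} constructs the extremal channels and explains \eqref{eq:intro-mixture}. Section~\ref{sec:proof} proves the continuity bound, and Section~\ref{sec:locking} proves locking and uniqueness. Capacities are treated in Section~\ref{sec:capacities} and remaining questions in Section~\ref{sec:discussion}. The supporting estimates are in Appendix~\ref{sec:appendix}.

\section{Main results and elementary ingredients}\label{sec:main}

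We work in finite dimensions and use natural logarithms. We write $\pi$ for a maximally mixed state, $\Phi_r$ for a maximally entangled state of Schmidt rank $r$, and $h_2$ for the binary entropy. Identity maps on spectators are suppressed. The distance between channels is
\[
 T(\cN,\cM):=\tfrac12\|\cN-\cM\|_\diamond .
\]
We extend \eqref{eq:Gamma} by $\Gamma_{1,D}(\delta):=h_2(\varepsilon)+\varepsilon\log(D-1)$ and $\Gamma_{\alpha,1}:=0$. Throughout, $s:=(1-\alpha)/\alpha$.

For $\alpha\in[\frac12,1)$, an operator $Y_{\A\B}\geq0$ and a state $\omega_\B$, put
\[
 S_\alpha(Y\|\omega):=\Tr\Bigl[\bigl((\I_\A\otimes\omega^{s/2})\,Y\,(\I_\A\otimes\omega^{s/2})\bigr)^\alpha\Bigr],
 \qquad
 \sQ(Y):=\max_{\omega_\B}S_\alpha(Y\|\omega)^{1/\alpha}.
\]
The optimized sandwiched conditional entropy \cite{MDS+13,WWY14} is $\sH(\A|\B)_\rho:=\frac1s\log\sQ(\rho)$. At $\alpha=1$ this symbol denotes the von Neumann conditional entropy $H(\A|\B)_\rho$.

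For channels from $\X$ to $\A'\B'$, let
\begin{equation}\label{eq:mk}
 m:=\min\{d_\X,d_{\B'}\},\qquad
 k:=\min\Bigl\{d_{\A'},\ \frac{\max\{d_\X,d_{\B'}\}}m\Bigr\}.
\end{equation}
The effective dimension \eqref{eq:D} is then $D=d_{\A'}m^2k$.

\begin{theorem}[Sandwiched bound under local noise]\label{thm:main}
Let $\alpha\in[\frac12,1]$ and $\delta\in[0,1]$, and let $\cN,\cM$ be channels from $\X$ to $\A'\B'$ with $T(\cN,\cM)\leq\delta$. For all systems $\A,\B$, every $n\geq1$ and every state $\rho_{\A\B\X^n}$,
\begin{equation}\label{eq:main}
 \boxed{\;
 \bigl|\sH(\A\A'^n|\B\B'^n)_{\cN^{\otimes n}(\rho)}-\sH(\A\A'^n|\B\B'^n)_{\cM^{\otimes n}(\rho)}\bigr|
 \leq n\,\Gamma_{\alpha,D}(\delta),\;}
\end{equation}
with $D$ as in \eqref{eq:D}. If $k$ is an integer, then for all such $\alpha$, $\delta$ and $n$ some choice of $\cN,\cM,\rho$ gives equality.
\end{theorem}

The number $k$ is an integer if $d_\X,d_{\A'},d_{\B'}$ are powers of two or if one of them equals one. In particular, the optimal effective dimension is $\min\{d_\X,d_{\B'}\}^2$ for noise on the conditioning side and $d_{\A'}\min\{d_\X,d_{\A'}\}$ for noise on the conditioned side.

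For $\alpha\in(0,1)$, the optimized Petz conditional entropy is given by the Sibson formula \cite{SW13}
\[
 H_\alpha^\uparrow(\A|\B)_\rho=\frac1s\log Q_\alpha(\rho),\qquad
 Q_\alpha(\rho):=\Tr\bigl[(\Tr_\A\rho^\alpha)^{1/\alpha}\bigr].
\]
Let $\cZ_\delta(Y):=(1-\delta)Y+\delta ZYZ$ be qubit dephasing, with $Z$ the Pauli matrix. Then $T(\cZ_\delta,\id)=\delta$.

\begin{theorem}[Petz locking]\label{thm:Petz}
Let $\alpha\in(0,1)$ and $\delta\in(0,\frac12]$, and let $\cZ_\delta$ act on a qubit $\X$. For every $d_\B$ there is a pure state $\psi_{\A\B\X}$ with
\[
 H_\alpha^\uparrow(\A|\B\X)_{\cZ_\delta(\psi)}-H_\alpha^\uparrow(\A|\B\X)_\psi
 \geq(1-\alpha)\log d_\B-\frac\alpha{1-\alpha}\log\frac1\delta .
\]
\end{theorem}

By a \emph{quantum R\'enyi divergence of order} $\alpha\in(0,1)$ we mean any function $\mathbb D(\rho\|\tau)\in(-\infty,\infty]$ of a state $\rho$ and a nonzero $\tau\geq0$ with two properties. It does not increase when a channel is applied to both arguments, and it equals $\frac1{\alpha-1}\log\Tr[\rho^\alpha\tau^{1-\alpha}]$ when they commute. It induces the conditional entropy
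\[
 \mathbb H(\A|\B)_\rho:=-\inf_{\omega_\B}\mathbb D(\rho_{\A\B}\|\I_\A\otimes\omega_\B).
\]
This is finite, as one sees by applying the trace map and by choosing $\omega=\pi$. We call $\mathbb H$ \emph{non-lockable} if there are $\delta>0$ and $c<\infty$ such that
\[
 \bigl|\mathbb H(\A|\B\X)_{\cN(\rho)}-\mathbb H(\A|\B\X)_{\cM(\rho)}\bigr|\leq c
\]
for all channels $\cN,\cM$ on a qubit $\X$ with $T(\cN,\cM)\leq\delta$, all $\A,\B$, and all states $\rho_{\A\B\X}$. By Theorem~\ref{thm:main}, $\sH$ is non-lockable for $\alpha\in[\frac12,1)$.

\begin{theorem}[Uniqueness]\label{thm:unique}
Let $\mathbb H$ be induced by a quantum R\'enyi divergence of order $\alpha\in(0,1)$, and suppose that it is non-lockable. Then $\alpha\geq\frac12$, and there is a constant $C$ such that
\begin{equation}\label{eq:unique}
 \bigl|\mathbb H(\A|\B)_\rho-\sH(\A|\B)_\rho\bigr|\leq C\log(2+\log d_\B)
\end{equation}
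for all $\A,\B$ and $\rho$. Consequently $\frac1n\mathbb H(\A^n|\B^n)_{\rho^{\otimes n}}\to\sH(\A|\B)_\rho$. If $\mathbb H$ is additive on tensor powers, then $\mathbb H=\sH$.
\end{theorem}

\subsection{Elementary ingredients}

We use the following known facts.
\begin{enumerate}
\item[(F1)] For $\alpha\in[\frac12,1]$, the sandwiched divergence $\widetilde D_\alpha$ obeys data processing \cite{FL13}, and the entropy $\sH(\A|\B)_\rho=-\min_\omega\widetilde D_\alpha(\rho\|\I_\A\otimes\omega_\B)$ is additive on tensor products \cite{Tom16}.
\item[(F2)] For $\alpha\in[\frac12,1)$, the functional $\sQ$ is concave \cite[Lemma~2.4]{CL26}. The von Neumann conditional entropy is also concave.
\item[(F3)] Every $Y_{\A\B}\geq0$ satisfies $Y\leq\min\{d_\A,d_\B\}\,\I_\A\otimes\Tr_\A Y$; see \cite{TH00} and \cite[Lemma~2.8]{CL26}.
\item[(F4)] For $Y,W\geq0$ and $\alpha\in(0,1)$, one has the Araki--Lieb--Thirring inequality \cite{Ara90} and Rotfel'd's inequality \cite{Bha97},
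\[
 \Tr\bigl[(Y^{1/2}WY^{1/2})^\alpha\bigr]\geq\Tr[Y^\alpha W^\alpha],
 \qquad
 \Tr[(Y+W)^\alpha]\leq\Tr Y^\alpha+\Tr W^\alpha .
\]
\end{enumerate}
In the rest of this section, channels map $\X$ to $\A'\B'$. The Choi operator $J_\Lambda$ is normalized by $\Tr_{\A'\B'}J_\Lambda=\I_\X$.

\begin{lemma}[Common mixture]\label{lem:diamond}
If $T(\cN,\cM)\leq\delta$, there are channels $\Lambda,\Theta$ with $\cN+\delta\Lambda=\cM+\delta\Theta$.
\end{lemma}

\begin{proof}
We may assume $\delta>0$. Watrous's semidefinite program \cite{Wat09} states that
\[
 T(\cN,\cM)=\min\bigl\{\|\Tr_{\A'\B'}W\|_\infty:\ W\geq0,\ W\geq J_\cM-J_\cN\bigr\}.
\]
Take an optimal $W$ and add $(\delta\I_\X-\Tr_{\A'\B'}W)\otimes\pi_{\A'\B'}$ to it, so that its marginal becomes $\delta\I_\X$. Then $W/\delta$ and $(W-J_\cM+J_\cN)/\delta$ are the Choi operators of the required channels.
\end{proof}

For a state $\omega_{\B'}$, let $\cR_\omega(Y):=\Tr[Y]\,\pi_{\A'}\otimes\omega_{\B'}$.

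\begin{lemma}[Complement of a channel]\label{lem:complement}
For every channel $\Lambda$ there is a state $\omega_{\B'}$ such that $D\cR_\omega-\Lambda$ is completely positive. One may take $\omega=\Tr_{\A'}\Lambda(\pi_\X)$ if $d_\X\leq d_{\B'}$, and $\omega=\pi_{\B'}$ otherwise. If $D>1$, it follows that
\begin{equation}\label{eq:complement}
 \widehat\Lambda:=\frac{D\cR_\omega-\Lambda}{D-1}
 \quad\text{is a channel and}\quad
 \frac1D\Lambda+\Bigl(1-\frac1D\Bigr)\widehat\Lambda=\cR_\omega .
\end{equation}
\end{lemma}

\begin{proof}
If $d_\X\leq d_{\B'}$, apply (F3) across the cut $\X\A'|\B'$. Since $\Tr_{\X\A'}J_\Lambda=d_\X\omega$,
\[
 J_\Lambda\leq\min\{d_\X d_{\A'},d_{\B'}\}\,d_\X d_{\A'}\;\I_\X\otimes\pi_{\A'}\otimes\omega=DJ_{\cR_\omega}.
\]
Otherwise apply it across $\A'\B'|\X$:
\[
 J_\Lambda\leq\min\{d_{\A'}d_{\B'},d_\X\}\,d_{\A'}d_{\B'}\;\I_\X\otimes\pi_{\A'}\otimes\pi_{\B'}=DJ_{\cR_\omega}.\qedhere
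\]
\end{proof}

\begin{lemma}[Entropy deficit]\label{lem:deficit}
Let $\alpha\in[\frac12,1]$ and fix a state $\rho_{\A\B\X}$. The function
\begin{equation}\label{eq:deficit}
 f_\rho(\Lambda):=\sH(\A|\B)_\rho+\log d_{\A'}-\sH(\A\A'|\B\B')_{\Lambda(\rho)}
\end{equation}
is nonnegative on channels and vanishes at every $\cR_\omega$.
\end{lemma}

\begin{proof}
For every state $\sigma_{\B\B'}$, data processing under $\Tr_{\A'\B'}$ gives
\[
 \widetilde D_\alpha\bigl(\Lambda(\rho)\big\|\I_{\A\A'}\otimes\sigma_{\B\B'}\bigr)
 \geq\widetilde D_\alpha(\rho_{\A\B}\|\I_\A\otimes\sigma_\B)-\log d_{\A'}.
\]
Equality holds when $\Lambda=\cR_\omega$ and $\sigma_{\B\B'}=\sigma_\B\otimes\omega$. Now minimize over $\sigma$.
\end{proof}

If $D=1$, every channel is some $\cR_\omega$, and both sides of \eqref{eq:main} vanish. We assume $D>1$ from now on.

\section{Saturation of the local bound}\label{sec:saturation}

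We begin with the channels that attain \eqref{eq:main}, because they show how the general argument has to be arranged.

\subsection{The depolarizing equality model}\label{sec:model}

Suppose that $k$ is an integer, and put $r:=mk$ and $d_\A:=m$. We choose $\rho$ and $\cM$ as follows.
\begin{itemize}
\item If $d_\X\leq d_{\B'}$, then $\B'$ contains a subspace $\mathbb C^m\otimes\mathbb C^k$. Let $\B$ be trivial and let $\rho=\Phi_m$ on $\A\X$. The channel $\cM$ transmits $\X$ noiselessly to $\mathbb C^m$ and prepares $\Phi_k$ between $\A'$ and $\mathbb C^k$.
\item If $d_\X>d_{\B'}$, then $\X$ contains a subspace $\mathbb C^m\otimes\mathbb C^k$. Let $d_\B=k$, and let $\rho=\Phi_m\otimes\Phi_k$ entangle $\mathbb C^m$ with $\A$ and $\mathbb C^k$ with $\B$. Let $\cM$ be any channel that, on this subspace, transmits $\mathbb C^m$ noiselessly to $\B'$ and $\mathbb C^k$ noiselessly into $\A'$.
\end{itemize}
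In both cases $\cM(\rho)=\Phi_r$ across the cut $\A\A'|\B\B'$. Let $P$ project onto the support of its marginal on $\B\B'$. The projection $\I_{\A\A'}\otimes P$ has rank $md_{\A'}r=D$, and the state $\omega$ of Lemma~\ref{lem:complement} satisfies $\cR_\omega(\rho)=\I_{\A\A'}\otimes P/D$.

With $\varepsilon=\min\{\delta,1-D^{-1}\}$, set $\cN:=(1-\varepsilon)\cM+\varepsilon\widehat\cM$. Then $T(\cN,\cM)\leq\delta$ and
\[
 \cN(\rho)=(1-\varepsilon)\Phi_r+\frac\varepsilon{D-1}\bigl(\I_{\A\A'}\otimes P-\Phi_r\bigr).
\]
The two outputs form the isotropic pair of \cite{BCK+26} and \cite[Section~3.1]{CL26}. As computed there,
\[
 \sH(\A\A'|\B\B')_{\cM(\rho)}=-\log r,\qquad
 \sH(\A\A'|\B\B')_{\cN(\rho)}=-\log r+\Gamma_{\alpha,D}(\delta).
\]
By additivity, the input $\rho^{\otimes n}$ gives equality in \eqref{eq:main} for every $n$.

\subsection{A comparison channel for an arbitrary pair}

Let $0<\delta<1-D^{-1}$. In the equality model, the relation $\cN+\delta\Lambda=\cM+\delta\Theta$ holds with $\Lambda=\cM$ and $\Theta=\widehat\cM$. The Alicki--Fannes--Winter argument would apply concavity to $(\cN+\delta\Lambda)/(1+\delta)$. This mixes two different channels, and the inequality is strict.

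The loss disappears if $\Lambda$ is first replaced by
\[
 \Lambda_\delta:=(1-\delta)\Lambda+\delta\widehat\Lambda,
\]
because $\Lambda_\delta=\cN$ in the equality model. For an arbitrary pair we therefore use the comparison channel $(1-\delta)\cN+\delta\Lambda_\delta$. It contains $\cN$ and $\Lambda$ in the ratio $1:\delta$, so it can be rewritten in terms of $\cM$ as in \eqref{eq:intro-mixture}. The complement is thus attached to the perturbation $\Lambda$, whereas in \cite{BCK+26,CL26} it is attached to one of the two states being compared.

\section{Proof of the sandwiched bound under local noise}\label{sec:proof}

The argument uses two properties of the deficit, which we isolate for later use. For $x\in[0,1]$ and $u,v\geq0$, let
\[
 \beta_\alpha(x;u,v):=\frac1{\alpha-1}\log\bigl[x^\alpha u^{1-\alpha}+(1-x)^\alpha v^{1-\alpha}\bigr],
 \qquad
 \beta_1(x;u,v):=x\log\frac xu+(1-x)\log\frac{1-x}v
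\]
be the classical R\'enyi divergence of $(x,1-x)$ from the weights $(u,v)$. A function $f:\cC\to[0,\infty)$ on a convex set is \emph{$\alpha$-admissible} if the following hold.
\begin{enumerate}
\item[(A1)] The function $e^{-sf}$ is concave. For $\alpha=1$ we require instead that $f$ be convex.
\item[(A2)] For all $\mu,\xi\in\cC$ and $t\in(0,1)$ there are $u,v\geq0$ such that
\[
 f(x\mu+(1-x)\xi)\leq\beta_\alpha(x;u,v)\qquad(0\leq x\leq1),
\]
with equality at $x=t$.
\end{enumerate}

\begin{proposition}[Admissibility of the deficit]\label{prop:admissible}
For $\alpha\in[\frac12,1]$ and every state $\rho_{\A\B\X}$, the function $f_\rho$ in \eqref{eq:deficit} is $\alpha$-admissible on the set of channels.
\end{proposition}

\noindent This is proved in Appendix~\ref{sec:tangents}.

\begin{proposition}[Sharp mixing principle]\label{prop:mixing}
Let $\alpha\in(0,1]$ and $D>1$, and let $f$ be $\alpha$-admissible on $\cC$. Suppose that for each $\lambda\in\cC$ there is $\widehat\lambda\in\cC$ with $f\bigl(D^{-1}\lambda+(1-D^{-1})\widehat\lambda\bigr)=0$. If $\delta\in[0,1]$ and $\nu,\mu,\lambda,\theta\in\cC$ satisfy $\nu+\delta\lambda=\mu+\delta\theta$, then
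\[
 |f(\mu)-f(\nu)|\leq\Gamma_{\alpha,D}(\delta).
\]
\end{proposition}

\begin{proof}
The weights in (A2) are not both zero, since $\beta_\alpha(t;u,v)$ is finite. Evaluating (A2) at $x=u/(u+v)$, where $\beta_\alpha=-\log(u+v)$, and at $x=1$ gives
\begin{equation}\label{eq:weights}
 u+v\leq1,\qquad f(\mu)\leq-\log u .
\end{equation}

First apply (A2) to the pair $\lambda,\widehat\lambda$ at $t=D^{-1}$. Then
\[
 0=\beta_\alpha(D^{-1};u,v)=\beta_\alpha\Bigl(D^{-1};\frac u{u+v},\frac v{u+v}\Bigr)-\log(u+v).
\]
Both terms on the right are nonnegative, so both vanish. Hence $(u,v)=(D^{-1},1-D^{-1})$. For $0\leq\delta\leq1-D^{-1}$, the point $\lambda_\delta:=(1-\delta)\lambda+\delta\widehat\lambda$ therefore satisfies
\begin{equation}\label{eq:L}
 f(\lambda_\delta)\leq L:=\beta_\alpha(1-\delta;D^{-1},1-D^{-1})=\log D-\Gamma_{\alpha,D}(\delta).
\end{equation}
This holds for every $\lambda\in\cC$, and the case $\delta=0$ shows that $0\leq f\leq\log D$. The proposition follows for $\delta\geq1-D^{-1}$, and it is trivial for $\delta=0$.

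Let $0<\delta<1-D^{-1}$ and put $\xi:=(1-\delta)\theta+\delta\widehat\lambda$. By hypothesis,
\[
 \tau:=(1-\delta)\nu+\delta\lambda_\delta=(1-\delta)\mu+\delta\xi .
\]
Apply (A2) to $\mu,\xi$ at $t=1-\delta$. This gives new weights $u,v$ with $f(\tau)=\beta_\alpha(1-\delta;u,v)$. Put $w:=\max\{1,Du\}$. By \eqref{eq:weights} and $f\leq\log D$,
\begin{equation}\label{eq:mu}
 f(\mu)\leq\log D-\log w .
\end{equation}
For $\alpha<1$, we combine \eqref{eq:L}, (A1) and the scalar estimate of Lemma~\ref{lem:scalar}:
\[
 (1-\delta)e^{-sf(\nu)}+\delta e^{-sL}\leq e^{-sf(\tau)}\leq e^{-sL}\bigl[(1-\delta)w^s+\delta\bigr].
\]
For $\alpha=1$, the same three facts give
\[
 (1-\delta)f(\nu)+\delta L\geq f(\tau)\geq L-(1-\delta)\log w .
\]
In either case $f(\nu)\geq L-\log w$. Subtracting this from \eqref{eq:mu} yields
\[
 f(\mu)-f(\nu)\leq\log D-L=\Gamma_{\alpha,D}(\delta).
\]
The hypothesis is symmetric under $(\nu,\lambda)\leftrightarrow(\mu,\theta)$, which gives the other sign.
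\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $n=1$. By Proposition~\ref{prop:admissible} and Lemmas~\ref{lem:complement} and~\ref{lem:deficit}, the function $f_\rho$ satisfies the assumptions of Proposition~\ref{prop:mixing}. Lemma~\ref{lem:diamond} supplies the relation between $\cN$ and $\cM$. Hence $|f_\rho(\cM)-f_\rho(\cN)|\leq\Gamma_{\alpha,D}(\delta)$, which is \eqref{eq:main}.

For general $n$, replace $\cM$ by $\cN$ one use at a time, as in \cite{LS09}. At step $i$, apply the other $n-1$ channels first, and absorb their outputs $\A'_j$ into $\A$ and $\B'_j$ into $\B$. The case $n=1$ bounds each of the $n$ changes by $\Gamma_{\alpha,D}(\delta)$. The equality statement was shown in Section~\ref{sec:model}.
\end{proof}

\section{Proofs of locking and uniqueness}\label{sec:locking}

Both proofs use one family of states. Let $\X$ be a qubit, let $\B$ have the basis $|1\rangle,\dots,|N\rangle$, and let $\A$ have the basis $|0\rangle,\dots,|N\rangle$. For $\eta\in(0,1]$, set
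\[
 |\psi_\eta\rangle_{\A\B\X}:=\sqrt\eta\,|0,1,0\rangle+\sqrt{\frac{1-\eta}N}\sum_{j=1}^N|j,j,1\rangle .
\]
The squared Schmidt coefficients across $\A|\B\X$ are $\eta$ and, with multiplicity $N$, $(1-\eta)/N$. Complete dephasing of $\X$ separates the two branches:
\begin{equation}\label{eq:dephased}
 \cZ_{1/2}(\psi_\eta)=\eta\,|0,1,0\rangle\langle0,1,0|+(1-\eta)\,\Phi_N\otimes|1\rangle\langle1|_\X .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:Petz}]
Take $\psi=\psi_\eta$ with $N=d_\B$ and $\eta=N^{\alpha-1}$. Since $\psi^\alpha=\psi$,
\[
 Q_\alpha(\psi)=\eta^{1/\alpha}+N^{-s}(1-\eta)^{1/\alpha}\leq2N^{-s}.
\]
Because $\cZ_\delta=(1-2\delta)\id+2\delta\cZ_{1/2}$, equation \eqref{eq:dephased} gives $\cZ_\delta(\psi)\geq2\delta\eta\,|0,1,0\rangle\langle0,1,0|$. By operator monotonicity of $x^\alpha$, the operator $\Tr_\A[\cZ_\delta(\psi)^\alpha]$ has an eigenvalue of at least $(2\delta\eta)^\alpha$. Thus $Q_\alpha(\cZ_\delta(\psi))\geq2\delta\eta$, and
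\[
 \frac{Q_\alpha(\cZ_\delta(\psi))}{Q_\alpha(\psi)}\geq\delta N^{s+\alpha-1}=\delta N^{s(1-\alpha)}.
\]
Take logarithms and divide by $s$.
\end{proof}

The next proof relies on pinching, which is the standard way to relate the sandwiched divergence to classical ones \cite{HT16,Tom16}. The additional observation is that a pinching with few projections can be carried out by dephasing very few qubits.

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
Divide the path $\cZ_t$, $0\leq t\leq\frac12$, into steps of length at most $\delta$. Non-lockability then shows that completely dephasing one qubit of the conditioning system changes $\mathbb H$ by at most $c':=c\lceil1/(2\delta)\rceil$.

\smallskip
\emph{The order.} Take $\psi=\psi_\eta$ with $\eta=1/(N+1)$. Every state $\omega_{\B\X}$ satisfies $\langle\psi|\I_\A\otimes\omega|\psi\rangle\leq\eta$. Data processing under the measurement $\{\psi,\I-\psi\}$ therefore gives $\mathbb H(\A|\B\X)_\psi\leq\log\eta$. On the other hand, the state \eqref{eq:dephased} commutes with $\I_\A\otimes\omega$ for $\omega=|1,0\rangle\langle1,0|_{\B\X}$. This choice gives $\mathbb H(\A|\B\X)_{\cZ_{1/2}(\psi)}\geq\frac\alpha{1-\alpha}\log\eta$. Hence
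\[
 \frac{1-2\alpha}{1-\alpha}\log(N+1)\leq c'\qquad\text{for every }N,
\]
so $\alpha\geq\frac12$.

\smallskip
\emph{Rounding.} Fix $\rho_{\A\B}$ and put $\kappa:=\lceil\log_2d_\B\rceil+1$. Given a state $\omega_\B$, round each eigenvalue $y$ up to the nearest number $2^j/d_\B$ with $j\in\{0,\dots,\kappa-1\}$. The new eigenvalue is at most $2y+1/d_\B$, so the new trace is at most $3$. After normalization we obtain a state $\omega'$ with at most $\kappa$ distinct eigenvalues and $\omega\leq3\omega'$.

Let $P_j$ be the spectral projections of $\omega'$, and let $\rho':=\sum_j(\I\otimes P_j)\rho(\I\otimes P_j)$. This pinching is a uniform average of at most $\kappa$ conjugations by unitaries that commute with $\omega'$. Concavity of $Y\mapsto\Tr Y^\alpha$ and Rotfel'd's inequality give
\begin{equation}\label{eq:pinch}
 S_\alpha(\rho\|\omega')\leq S_\alpha(\rho'\|\omega')\leq\kappa^{1-\alpha}S_\alpha(\rho\|\omega').
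\end{equation}

\smallskip
\emph{Upper bound.} Let $\omega$ be arbitrary, and measure in a common eigenbasis of $\rho'$ and $\I\otimes\omega'$. Each basis vector lies in the range of some $\I\otimes P_j$, so $\rho$ and $\rho'$ have the same outcome distribution. Data processing, $\omega\leq3\omega'$ and \eqref{eq:pinch} yield
\[
 e^{(\alpha-1)\mathbb D(\rho\|\I\otimes\omega)}\leq3^{1-\alpha}S_\alpha(\rho'\|\omega')
 \leq(3\kappa)^{1-\alpha}e^{(1-\alpha)\sH(\A|\B)_\rho}.
\]
Thus $\mathbb H(\A|\B)_\rho\leq\sH(\A|\B)_\rho+\log(3\kappa)$.

\smallskip
\emph{Lower bound.} Now let $\omega$ maximize $S_\alpha(\rho\|\omega)$. We have $S_\alpha(\rho\|\omega)=\Tr[(\rho^{1/2}(\I\otimes\omega^s)\rho^{1/2})^\alpha]$ and $s\leq1$. Operator monotonicity of $x^s$ therefore gives $S_\alpha(\rho\|\omega)\leq3^{1-\alpha}S_\alpha(\rho\|\omega')$.

Label the projections $P_j$ by distinct strings of $\ell:=\lceil\log_2\kappa\rceil$ bits, and define the isometry $V:=\sum_jP_j\otimes|j\rangle$ from $\B$ to $\B\X^\ell$. Complete dephasing of the $\ell$ qubits maps $V\rho V^\dagger$ to $V\rho'V^\dagger$, which commutes with $\I\otimes V\omega'V^\dagger$. Moreover, a channel on the conditioning system undoes $V$, and such a channel cannot decrease $\mathbb H$. It follows that
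\begin{align*}
 \mathbb H(\A|\B)_\rho
 &\geq\mathbb H(\A|\B\X^\ell)_{V\rho V^\dagger}
 \geq\mathbb H(\A|\B\X^\ell)_{V\rho'V^\dagger}-c'\ell\\
 &\geq\frac1{1-\alpha}\log S_\alpha(\rho'\|\omega')-c'\ell
 \geq\sH(\A|\B)_\rho-\log3-c'\ell ,
\end{align*}
where the last step uses \eqref{eq:pinch}.

The two bounds prove \eqref{eq:unique}. For $\rho^{\otimes n}$ its right side is $O(\log n)$, and the remaining claims follow from the additivity of $\sH$.
\end{proof}

\section{Order one: continuity of channel capacities}\label{sec:capacities}

Let $\cN$ map $\X$ to $\B'$, with environment $\E$. Its classical, quantum and private capacities $C_{\rm c},C_{\rm q},C_{\rm p}$ are the limits as $n\to\infty$ of
\[
 \frac1n\sup I(\U:\B'^n),\qquad
 \frac1n\sup\bigl[-H(\A|\B'^n)\bigr],\qquad
 \frac1n\sup\bigl[I(\U:\B'^n)-I(\U:\E^n)\bigr],
\]
respectively \cite{Dev05,Wil17}. The suprema run over inputs to $\cN^{\otimes n}$ correlated with a classical system $\U$ or a quantum system $\A$.

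The best general bounds in diamond distance that we know are Shirokov's refinements \cite{Shi17} of \cite{LS09}. They are $2\delta\log d_{\B'}+(1+\delta)h_2(\frac\delta{1+\delta})$ for $C_{\rm c}$ and $C_{\rm q}$, and twice this amount for $C_{\rm p}$. Bounds in terms of the input dimension and the Bures distance are given in \cite{Shi16}.

\begin{corollary}[Capacity bounds]\label{cor:capacities}
Let $\cN,\cM$ be channels from $\X$ to $\B'$, let $d:=\min\{d_\X,d_{\B'}\}\geq2$, and suppose that $T(\cN,\cM)\leq\delta\leq1-d^{-2}$. For each $C\in\{C_{\rm c},C_{\rm q},C_{\rm p}\}$,
\begin{equation}\label{eq:capacities}
 |C(\cN)-C(\cM)|\leq h_2(\delta)+\delta\log(d^2-1).
\end{equation}
For $C_{\rm q}$ and $C_{\rm p}$, the identity and depolarizing channels in dimension $d$ attain the right side up to $O(\delta^{3/2}\log\frac1\delta)$ as $\delta\to0$ with $d$ fixed.
\end{corollary}

\begin{proof}
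With $\A'$ trivial we have $D=d^2$. Theorem~\ref{thm:main} at $\alpha=1$ gives \eqref{eq:capacities} for $C_{\rm q}$. It also gives the bound for $C_{\rm c}$, since $I(\U:\B'^n)=H(\U)-H(\U|\B'^n)$.

For $C_{\rm p}$, purify the input ensemble as $\sum_u\sqrt{p_u}\,|u\rangle_\U|u\rangle_{\U'}|\varphi_u\rangle_{\R\X^n}$. Fix the channels at all sites but one, and let $\Lambda$ act on the remaining site. Write $\B$ for all outputs together and $\E$ for all environments. Purity gives $H(\E)=H(\U\U'\R\B)$ and $H(\E|\U)=H(\R\B|\U)$. Hence the private information is
\begin{align}
 g(\Lambda):=I(\U:\B)-I(\U:\E)
 &=-H(\U|\B)-H(\U'|\U\R\B)\label{eq:private1}\\
 &=H(\B)+H(\R|\U\B)-H(\U\U'\R\B).\label{eq:private2}
\end{align}
The state on $\U\U'\R\B$ is affine in $\Lambda$, so $g$ is convex by \eqref{eq:private1}. Discarding the output of $\Lambda$ can only increase the two conditional entropies in \eqref{eq:private1}. Thus $g$ attains its minimum $g_0$ at every $\cR_\omega$. By \eqref{eq:private2}, the function $g+H(\U\U'\R\B)$ is concave. Lemma~\ref{lem:order-one} now shows that $g-g_0$ is $1$-admissible. Proposition~\ref{prop:mixing}, with Lemmas~\ref{lem:diamond} and~\ref{lem:complement}, gives $|g(\cN)-g(\cM)|\leq\Gamma_{1,d^2}(\delta)$. Replacing the $n$ channels one at a time, optimizing and dividing by $n$ proves \eqref{eq:capacities}.

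For the last claim, let $\cM=\id$, and let $\cN=(1-\delta)\id+\delta\,\widehat\id$ be the depolarizing channel, with complementary channel $\cN^c$. Leditzky, Leung and Smith \cite[Theorems~11 and~12]{LLS18} proved that, in fixed dimension, $T(\cN,\id)\leq\delta$ implies
\[
 \|\cN^c-\cN^c\circ\cN\|_\diamond=O(\delta^{3/2}),\qquad
 C_{\rm p}(\cN)\leq\max_\rho\bigl[H(\cN(\rho))-H(\cN^c(\rho))\bigr]+O\bigl(\delta^{3/2}\log\tfrac1\delta\bigr).
\]
By the first estimate and Fannes' inequality, the maximum is at most $\max_\sigma[H(\sigma)-H(\cN^c(\sigma))]$, up to an error of the same order. This function of $\sigma$ is a conditional entropy of the dilated output, so it is concave. It is unitarily invariant because $\cN$ is covariant. Its maximum is therefore at $\pi$, where $H(\cN^c(\pi))$ is the entropy $\Gamma_{1,d^2}(\delta)$ of the normalized Choi state. We conclude that
\[
 C_{\rm q}(\cN)\leq C_{\rm p}(\cN)\leq\log d-\Gamma_{1,d^2}(\delta)+O\bigl(\delta^{3/2}\log\tfrac1\delta\bigr),
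\]
whereas $C_{\rm q}(\id)=C_{\rm p}(\id)=\log d$.
\end{proof}

\section{Discussion and outlook}\label{sec:discussion}

\subsection{Regularized R\'enyi coherent information}

For $\alpha\in[\frac12,1]$, Theorem~\ref{thm:main} shows that
\[
 \cN\longmapsto\sup_n\frac1n\sup_{\rho_{\A\X^n}}\bigl[-\sH(\A|\B'^n)_{\cN^{\otimes n}(\rho)}\bigr]
\]
has modulus of continuity at most $\Gamma_{\alpha,d^2}$, with $d=\min\{d_\X,d_{\B'}\}$.

The Petz version cannot be handled by comparing the two channels on an arbitrary common input. Take $d_\B=2^{n-1}$ in Theorem~\ref{thm:Petz} and dephase the qubits of $\B$ as well, which can only increase the entropy further. The outputs of $\id^{\otimes n}$ and $\cZ_\delta^{\otimes n}$ then differ in Petz entropy by at least $(1-\alpha)\log2-O(1/n)$ per qubit, for every fixed $\delta\in(0,\frac12]$. This input need not be optimal for either channel. We do not know whether the regularized Petz coherent information is continuous in the channel.

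\subsection{Relation to the proof for states}

The proof in \cite{CL26} shows that a supporting operator lies between two multiples of the identity. For the Petz functional it does so through a noncommutative transport inequality. Our proof replaces these spectral estimates by property (A2), which concerns only line segments and so is insensitive to spectators. This also locates the difference between the two entropies. The Petz deficit is nonnegative, vanishes at every $\cR_\omega$ and satisfies (A1), since $Q_\alpha$ is concave \cite{CL26}. By Theorem~\ref{thm:Petz} and Proposition~\ref{prop:mixing}, it must violate (A2) for some input state.

\subsection{Other dimensions and orders}

When $k$ in \eqref{eq:mk} is not an integer, \eqref{eq:main} remains valid, but we have not determined whether it is optimal. We make no optimality claim for the classical capacity in \eqref{eq:capacities}. Orders above one are not treated here. The expression \eqref{eq:Gamma} already fails for states at $\alpha=\infty$ \cite[Section~7.4]{CL26}, so a local bound covering that range has to take a different form.

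\appendix

\section{Technical lemmas}\label{sec:appendix}

\subsection{The scalar estimate}

\begin{lemma}\label{lem:scalar}
Let $\alpha\in(0,1]$, $D>1$ and $0<\delta<1-D^{-1}$, and let $L$ be as in \eqref{eq:L}. Let $u,v\geq0$ satisfy $u+v\leq1$, and put $w:=\max\{1,Du\}$. Then
\begin{align*}
 e^{-s\beta_\alpha(1-\delta;u,v)}&\leq e^{-sL}\bigl[(1-\delta)w^s+\delta\bigr]&&(\alpha<1),\\
 \beta_1(1-\delta;u,v)&\geq L-(1-\delta)\log w&&(\alpha=1).
\end{align*}
\end{lemma}

\begin{proof}
The function $\beta_\alpha(1-\delta;u,v)$ is nonincreasing in $v$. Differentiation shows that $u\mapsto\beta_\alpha(1-\delta;u,1-u)$ is nonincreasing on $[0,1-\delta]$, an interval that contains $D^{-1}$. If $u\leq D^{-1}$, we therefore have $\beta_\alpha(1-\delta;u,v)\geq L$ and $w=1$, as required.

If $u>D^{-1}$, then $u=w/D$ and $v\leq1-D^{-1}$. It suffices to treat $v=1-D^{-1}$. For $\alpha=1$ the claim is then an identity. For $\alpha<1$, put
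\[
 K:=(1-\delta)^\alpha+(D-1)^{1-\alpha}\delta^\alpha,\qquad p:=(1-\delta)^\alpha/K .
\]
Since $e^{-sL}=(D^{\alpha-1}K)^{1/\alpha}$, convexity of $y\mapsto y^{1/\alpha}$ gives
\[
 e^{-s\beta_\alpha(1-\delta;u,v)}=e^{-sL}\bigl[p\,w^{1-\alpha}+1-p\bigr]^{1/\alpha}\leq e^{-sL}\bigl[p\,w^s+1-p\bigr].
\]
Finally, $\delta/(D-1)\leq1-\delta$ implies
\[
 K=(1-\delta)(1-\delta)^{\alpha-1}+\delta\Bigl(\frac\delta{D-1}\Bigr)^{\alpha-1}\geq(1-\delta)^{\alpha-1}.
\]
Thus $p\leq1-\delta$, and the claim follows because $w^s\geq1$.
\end{proof}

\subsection{Binary comparison along a segment}\label{sec:tangents}

\begin{lemma}[Orders below one]\label{lem:binary}
Let $\alpha\in[\frac12,1)$, let $\sigma_0,\sigma_1$ be states on $\A\B$, and let $t\in(0,1)$. There are $a,b\geq0$ such that
\[
 \sQ\bigl(x\sigma_0+(1-x)\sigma_1\bigr)^\alpha\geq a\,x^\alpha+b\,(1-x)^\alpha\qquad(0\leq x\leq1),
\]
with equality at $x=t$.
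\end{lemma}

\begin{proof}
Let $\omega$ be an optimizer for $t\sigma_0+(1-t)\sigma_1$. Put $Y_i:=(\I\otimes\omega^{s/2})\sigma_i(\I\otimes\omega^{s/2})$ and $Y:=tY_0+(1-t)Y_1$. We work on the support of $Y$, which contains the supports of $Y_0$ and $Y_1$. The operator $F:=tY^{-1/2}Y_0Y^{-1/2}$ satisfies $0\leq F\leq\I$, and
\[
 xY_0+(1-x)Y_1=Y^{1/2}W_xY^{1/2},\qquad W_x:=\frac xtF+\frac{1-x}{1-t}(\I-F).
\]
Scalar concavity of $y^\alpha$, applied in an eigenbasis of $F$, gives $W_x^\alpha\geq(\frac xt)^\alpha F+(\frac{1-x}{1-t})^\alpha(\I-F)$. By the Araki--Lieb--Thirring inequality,
\begin{align*}
 \sQ\bigl(x\sigma_0+(1-x)\sigma_1\bigr)^\alpha
 &\geq\Tr\bigl[(Y^{1/2}W_xY^{1/2})^\alpha\bigr]\geq\Tr[Y^\alpha W_x^\alpha]\\
 &\geq\frac{\Tr[Y^\alpha F]}{t^\alpha}\,x^\alpha+\frac{\Tr[Y^\alpha(\I-F)]}{(1-t)^\alpha}\,(1-x)^\alpha .
\end{align*}
At $x=t$ the state $\omega$ is optimal and $W_t=\I$, so every step is an equality.
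\end{proof}

\begin{lemma}[Order one]\label{lem:order-one}
Let $f:\cC\to[0,\infty)$ be convex. Suppose that $\lambda\mapsto f(\lambda)+H(\sigma_\lambda)$ is concave for some affine map $\lambda\mapsto\sigma_\lambda$ into the states of a system $\mathsf S$. Then $f$ is $1$-admissible.
\end{lemma}

\begin{proof}
Fix $\mu,\xi\in\cC$ and put $\lambda(x):=x\mu+(1-x)\xi$. The flagged state $x|0\rangle\langle0|_{\mathsf J}\otimes\sigma_\mu+(1-x)|1\rangle\langle1|_{\mathsf J}\otimes\sigma_\xi$ is affine in $x$ and satisfies
\[
 H(\mathsf J|\mathsf S)=h_2(x)+xH(\sigma_\mu)+(1-x)H(\sigma_\xi)-H(\sigma_{\lambda(x)}).
\]
By concavity of the conditional entropy, $h_2(x)-H(\sigma_{\lambda(x)})$ is concave in $x$. Adding the concave function in the hypothesis shows that $f(\lambda(x))+h_2(x)$ is concave. Write a supporting line of this function at $t\in(0,1)$ as $-x\log u-(1-x)\log v$ with $u,v>0$. Subtracting $h_2(x)$ gives (A2).
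\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:admissible}]
Nonnegativity is Lemma~\ref{lem:deficit}. Put $c_0:=\sH(\A|\B)_\rho+\log d_{\A'}$.

For $\alpha<1$, we have $e^{-sf_\rho(\Lambda)}=e^{-sc_0}\sQ(\Lambda(\rho))$, with $\sQ$ taken across $\A\A'|\B\B'$. Since $\Lambda(\rho)$ is affine in $\Lambda$, (A1) follows from (F2). Lemma~\ref{lem:binary}, applied to the outputs of two channels, gives (A2) with $u=e^{-c_0}a^{1/(1-\alpha)}$ and $v=e^{-c_0}b^{1/(1-\alpha)}$.

For $\alpha=1$, the function $f_\rho$ is convex by (F2), and
\[
 f_\rho(\Lambda)+H(\Lambda(\rho))=c_0+H(\B\B')_{\Lambda(\rho)}
\]
is concave. Lemma~\ref{lem:order-one} applies.
\end{proof}

\begin{thebibliography}{BCGM23}

\bibitem[ABD+25]{ABD+25} K.~Audenaert, B.~Bergh, N.~Datta, M.~G.~Jabbour, \'A.~Capel and P.~Gondolf, \emph{Continuity bounds for quantum entropies arising from a fundamental entropic inequality}, IEEE Trans. Inf. Theory \textbf{71} (2025), 7029--7038.

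\bibitem[AF04]{AF04} R.~Alicki and M.~Fannes, \emph{Continuity of quantum conditional information}, J. Phys. A \textbf{37} (2004), L55--L57.

\bibitem[Ara90]{Ara90} H.~Araki, \emph{On an inequality of Lieb and Thirring}, Lett. Math. Phys. \textbf{19} (1990), 167--170.

\bibitem[AS20]{AS20} M.~A.~Alhejji and G.~Smith, \emph{A tight uniform continuity bound for equivocation}, Proc. IEEE ISIT (2020), 2270--2274.

\bibitem[Aud07]{Aud07} K.~Audenaert, \emph{A sharp continuity estimate for the von Neumann entropy}, J. Phys. A \textbf{40} (2007), 8127--8136.

\bibitem[BCGM23]{BCGM23} A.~Bluhm, \'A.~Capel, P.~Gondolf and T.~M\"obus, \emph{Unified framework for continuity of sandwiched R\'enyi divergences}, arXiv:2308.12425.

\bibitem[BCK+26]{BCK+26} M.~Berta, P.~Costa Rico, G.~Kossmann, L.~Lami and J.~A.~Zeiss, \emph{Sharp continuity of quantum conditional entropy}, arXiv:2607.24687.

\bibitem[BG23]{BG23} S.~Beigi and M.~M.~Goodarzi, \emph{Operator-valued Schatten spaces and quantum entropies}, Lett. Math. Phys. \textbf{113} (2023).

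\bibitem[Bha97]{Bha97} R.~Bhatia, \emph{Matrix Analysis}, Springer, 1997.

\bibitem[BLT25]{BLT25} M.~Berta, L.~Lami and M.~Tomamichel, \emph{Continuity of entropies via integral representations}, IEEE Trans. Inf. Theory \textbf{71} (2025), 1896--1908; numbering as in arXiv:2408.15226.

\bibitem[CL26]{CL26} H.-C.~Cheng and P.-C.~Liu, \emph{Sharp continuity of Petz and sandwiched R\'enyi conditional entropies}, arXiv:2608.04947.

\bibitem[Dev05]{Dev05} I.~Devetak, \emph{The private classical capacity and quantum capacity of a quantum channel}, IEEE Trans. Inf. Theory \textbf{51} (2005), 44--55.

\bibitem[Fan73]{Fan73} M.~Fannes, \emph{A continuity property of the entropy density for spin lattice systems}, Commun. Math. Phys. \textbf{31} (1973), 291--294.

\bibitem[FL13]{FL13} R.~L.~Frank and E.~H.~Lieb, \emph{Monotonicity of a relative R\'enyi entropy}, J. Math. Phys. \textbf{54} (2013), 122201.

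\bibitem[HHHO05]{HHHO05} K.~Horodecki, M.~Horodecki, P.~Horodecki and J.~Oppenheim, \emph{Locking entanglement with a single qubit}, Phys. Rev. Lett. \textbf{94} (2005), 200501.

\bibitem[HT16]{HT16} M.~Hayashi and M.~Tomamichel, \emph{Correlation detection and an operational interpretation of the R\'enyi mutual information}, J. Math. Phys. \textbf{57} (2016), 102201.

\bibitem[JD22]{JD22} M.~G.~Jabbour and N.~Datta, \emph{A tight uniform continuity bound for the Arimoto--R\'enyi conditional entropy and its extension to classical-quantum states}, IEEE Trans. Inf. Theory \textbf{68} (2022), 2169--2181.

\bibitem[LLS18]{LLS18} F.~Leditzky, D.~Leung and G.~Smith, \emph{Quantum and private capacities of low-noise channels}, Phys. Rev. Lett. \textbf{120} (2018), 160503; numbering as in arXiv:1705.04335.

\bibitem[LS09]{LS09} D.~Leung and G.~Smith, \emph{Continuity of quantum channel capacities}, Commun. Math. Phys. \textbf{292} (2009), 201--215.

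\bibitem[Mat10]{Mat10} K.~Matsumoto, \emph{Reverse test and characterization of quantum relative entropy}, arXiv:1010.1030.

\bibitem[MD22]{MD22} A.~Marwah and F.~Dupuis, \emph{Uniform continuity bound for sandwiched R\'enyi conditional entropy}, J. Math. Phys. \textbf{63} (2022), 052201.

\bibitem[MDS+13]{MDS+13} M.~M\"uller-Lennert, F.~Dupuis, O.~Szehr, S.~Fehr and M.~Tomamichel, \emph{On quantum R\'enyi entropies: a new generalization and some properties}, J. Math. Phys. \textbf{54} (2013), 122203.

\bibitem[Shi16]{Shi16} M.~E.~Shirokov, \emph{Uniform continuity bounds for information characteristics of quantum channels depending on input dimension and on input energy}, arXiv:1610.08870.

\bibitem[Shi17]{Shi17} M.~E.~Shirokov, \emph{Tight uniform continuity bounds for the quantum conditional mutual information, for the Holevo quantity, and for capacities of quantum channels}, J. Math. Phys. \textbf{58} (2017), 102202; arXiv:1512.09047.

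\bibitem[SW13]{SW13} N.~Sharma and N.~A.~Warsi, \emph{Fundamental bound on the reliability of quantum information transmission}, Phys. Rev. Lett. \textbf{110} (2013), 080501.

\bibitem[TH00]{TH00} B.~M.~Terhal and P.~Horodecki, \emph{Schmidt number for density matrices}, Phys. Rev. A \textbf{61} (2000), 040301.

\bibitem[Tom16]{Tom16} M.~Tomamichel, \emph{Quantum Information Processing with Finite Resources}, Springer, 2016.

\bibitem[TT26]{TT26} M.~S.~Tan and E.~Y.-Z.~Tan, \emph{Fully quantum fidelity-based entropic continuity bounds}, arXiv:2610.25299.

\bibitem[Wat09]{Wat09} J.~Watrous, \emph{Semidefinite programs for completely bounded norms}, Theory Comput. \textbf{5} (2009), 217--238.

\bibitem[Wil17]{Wil17} M.~M.~Wilde, \emph{Quantum Information Theory}, 2nd ed., Cambridge University Press, 2017.

\bibitem[Win16]{Win16} A.~Winter, \emph{Tight uniform continuity bounds for quantum entropies: conditional entropy, relative entropy distance and energy constraints}, Commun. Math. Phys. \textbf{347} (2016), 291--313.

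\bibitem[WWY14]{WWY14} M.~M.~Wilde, A.~Winter and D.~Yang, \emph{Strong converse for the classical capacity of entanglement-breaking and Hadamard channels via a sandwiched R\'enyi relative entropy}, Commun. Math. Phys. \textbf{331} (2014), 593--622.

\end{thebibliography}

\end{document}
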